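# Multi-Step MAML and Meta-Learning in RKHS: A Short Proof of the Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang, Xian, Chen and Xu (2021) replace the inner loop of Model Agnostic Meta-Learning (MAML) by a gradient-norm regularizer. Their main theorem states that, for a ReLU network with $L$ hidden layers and a suitably bounded learning rate $\alpha$, the resulting objective is within $O(1/L)$ of the Taylor-expanded $k$-step MAML objective. **That statement is false as printed**, so we prove a sharp replacement. If the layer norms are at most $s$, the gap is $O(\alpha Ls^{2L})$ over the whole original range of learning rates, and a network of width two attains this order. For fully-connected networks, this gives the claimed $O(1/L)$ bound in every regime of $(L,s,\alpha)$ where it holds. Dividing the original learning rate by $L$ always suffices. The proof is one induction over the adaptation steps, and it also covers convolutional layers and the cross-entropy loss.

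## 1 Introduction

MAML (Finn et al., 2017) looks for an initialization from which a few gradient steps solve a new task. Differentiating through those steps is costly, and this has motivated cheaper methods such as first-order MAML and Reptile (Nichol et al., 2018). Zhou et al. (2021) proposed Meta-RKHS-I, whose objective has no inner loop. It subtracts from the loss a squared gradient norm, measured in the Reproducing Kernel Hilbert Space (RKHS) of the Neural Tangent Kernel (NTK) of Jacot et al. (2018).

The main theoretical support for this objective is their Theorem 3, together with its convolutional version, Theorem 4. These bound its distance from the expanded multi-step MAML objective by $O(1/L)$. The published argument tries to show that the network's Jacobian barely moves during adaptation. It uses three perturbation lemmas, an auxiliary theorem and three regimes of the layer norms, and then treats longer inner loops, convolutions and classification separately. We know of no other proof or correction.

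Under the stated hypotheses the Jacobian need not be stable, and the theorem itself fails. We therefore bound only the *size* of the gradients along the adaptation path. This takes much less work, and it gives the correct worst-case order. Our contributions are:

- We prove the bound $O(\alpha Ls^{2L})$ under the original hypotheses, with no case distinctions and no comparison of Jacobians or activation patterns.
- We prove a matching lower bound. It disproves the printed theorem and determines exactly when the $O(1/L)$ conclusion holds for fully-connected networks.
- We show that the convolutional theorem is also false in general, but holds as printed when the filters are smaller than the input and at least logarithmically many layers are convolutional.

## 2 Preliminaries

### 2.1 Networks and Losses

Vectors are rows. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for the Euclidean norm of the entries. The meta-model is

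$$f_\theta(x)=\sigma(\cdots\sigma(\sigma(xU^1)U^2)\cdots U^L)\,U^{L+1},\qquad \theta=(W^1,\dots,W^{L+1})\in\mathbb R^P,$$

where $L\ge1$, $\sigma$ is the ReLU, and the matrix $U^h=U^h(W^h)$ is linear in the parameter block $W^h$.

- In a fully-connected layer, $U^h=W^h$, and we set $s_h=\|W^h\|_2$.
- In a convolutional layer on $d_x$ positions, each entry of the filter $W^h$ occurs at most $d_x$ times in $U^h$, and the remaining entries of $U^h$ are zero. We set $s_h=\sqrt{d_x}\,\|W^h\|$.

Let $s=\max_h s_h>0$. Put $\kappa=1$ for a fully-connected network and $\kappa=\sqrt{d_x}$ otherwise. Since $\|\cdot\|_2\le\|\cdot\|$,

$$\|U^h(W^h)\|_2\le s,\qquad \|U^h(V)\|_2\le\kappa\|V\|\quad\text{for every }V. \tag{1}$$

The loss on one example is $C(f_\theta(x),y)$. We need only that the gradient $C'(z,y)$ in $z$ is $1$-Lipschitz in $z$. For the squared loss, $C'=z-y$. For cross-entropy on logits, $C'=\pi-y$ with $\pi=\mathrm{softmax}(z)$, and its derivative $\mathrm{diag}(\pi)-\pi^\top\pi$ lies between $0$ and $I$.

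Gradients are computed by back-propagation, with any fixed value $\sigma'(0)\in[0,1]$, and then averaged over the data.

### 2.2 Meta-Learning

A task $\mathcal T_m$ has a finite expected loss $\mathcal L_m$ and a training set $\mathcal D_m^{tr}$ with empirical loss $\mathcal L(\cdot,\mathcal D_m^{tr})$. Adaptation produces the iterates

$$\theta_0=\theta,\qquad \theta_{i+1}=\theta_i-\alpha\nabla_{\theta_i}\mathcal L(f_{\theta_i},\mathcal D_m^{tr}).$$

The expanded $k$-step MAML objective of Zhou et al. (2021) is

$$\mathcal M_k=\mathbb E_{\mathcal T_m}\Big[\mathcal L_m(f_\theta)-\sum_{i=0}^{k-1}\beta_i\Big],\qquad \beta_i=\alpha\,\nabla_{\theta_i}\mathcal L_m(f_{\theta_i})\,\nabla_\theta\mathcal L_m(f_\theta)^\top .$$

Their Appendix D normalizes the inputs and treats $k$ and the residuals as constants. We make this explicit and assume it throughout.

**Assumption 1.** All inputs satisfy $\|x\|\le1$. For every task, the mean of $\|C'(f_\theta(x),y)\|$ is at most $R$, both over the training set and over the task's data distribution.

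The assumption concerns only the initial parameter $\theta$. For cross-entropy, the residual bound holds automatically with $R=\sqrt2$.

### 2.3 The Neural Tangent Kernel

Let $J_x=\partial f_\theta(x)/\partial\theta$. The NTK is $\Theta(x,x')=J_xJ_{x'}^\top$, and $\mathcal H$ denotes its RKHS. The functional gradient $\nabla_{f_\theta}\mathcal L_m\in\mathcal H$ represents the derivative of $\mathcal L_m$ at $f_\theta$ along directions in $\mathcal H$. Meta-RKHS-I minimizes

$$\widetilde{\mathcal E}(\alpha,f_\theta)=\mathbb E_{\mathcal T_m}\big[\mathcal L_m(f_\theta)-\alpha\|\nabla_{f_\theta}\mathcal L_m(f_\theta)\|_{\mathcal H}^2\big].$$

## 3 Approximating MAML in RKHS

We first recall the published statement and move it to parameter space. We then give the upper and lower bounds. The theorems are proved in the Appendix. Write

$$\Delta_k=\mathcal M_k-\widetilde{\mathcal E}(k\alpha,f_\theta),\qquad q=\min\big(1/(Ls^L),\,L^{-1/(L+1)}\big),\qquad r=\min(s^{-L},s).$$

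Theorems 3 and 4 of Zhou et al. (2021) assert that

$$\alpha\le O(qr)\quad\Longrightarrow\quad|\Delta_k|\le O(1/L). \tag{$\star$}$$

We write the hypothesis as $\alpha\le cqr$, where $c>0$ is any constant independent of $L$.

### 3.1 Reduction to Parameter Space

The following identity is Theorem 2 of Zhou et al. (2021). We reprove it from the standard feature-map description of an RKHS, so that nothing below relies on their results.

**Theorem 1.** *For every task, $\|\nabla_{f_\theta}\mathcal L_m(f_\theta)\|_{\mathcal H}=\|\nabla_\theta\mathcal L_m(f_\theta)\|$. Consequently,*

$$\Delta_k=\mathbb E_{\mathcal T_m}\sum_{i=1}^{k-1}(\beta_0-\beta_i). \tag{2}$$

### 3.2 The Sharp Bound

Our main result applies to both architectures and both losses.

**Theorem 2.** *If $\alpha\le cqr$, then*

$$|\Delta_k|\le K\,\alpha Ls^{2L},$$

*where $K$ depends only on $c,k,R,\kappa$.*

For fully-connected networks, the dependence on $\alpha$, $L$ and $s$ cannot be improved.

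**Theorem 3.** *Let $L\ge1$, $k\ge2$ and $s,\alpha,R>0$ be arbitrary. There are a fully-connected network of width at most two, with every $s_h=s$, and a one-point squared-loss task satisfying Assumption 1, such that*

$$\Delta_k\ge(k-1)R^2\,\alpha Ls^{2L}.$$

*The label satisfies $|y|\le R$, and no pre-activation is zero at any iterate.*

Together, these theorems determine when $(\star)$ holds.

**Corollary 4.** *Fix $c,R>0$ and $k\ge2$, and let $\alpha\le cqr$.*

1. *We have $|\Delta_k|\le cK\min(1,s^{L+1})$. Thus $(\star)$ holds as printed when $s^{L+1}=O(1/L)$, and in particular for each fixed $s<1$.*
2. *If $\alpha\le cqr/L$, then $|\Delta_k|\le cK/L$ for every $s$.*
3. *For fully-connected networks with the squared loss, the worst-case gap is $O(1/L)$ if and only if $\alpha=O(L^{-2}s^{-2L})$. At $\alpha=cqr$, this happens if and only if $s^{L+1}=O(1/L)$. In particular, $(\star)$ fails for every fixed $s\ge1$, however small $c$ is.*

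*Proof.* Since $q\le1/(Ls^L)$,

$$qr\cdot Ls^{2L}\le rs^L=\min(1,s^{L+1}). \tag{3}$$

Parts 1 and 2 now follow from Theorem 2. By Theorems 2 and 3, the worst-case gap in part 3 has exact order $\alpha Ls^{2L}$, which gives the first equivalence. The second follows from part 1 and the fact that (3) is an equality whenever $s^{L+1}\ge1/L$. ∎

Theorem 2 bounds each $\beta_i$ separately. Hence, wherever it gives a gap of $O(1/L)$, the regularizer $k\beta_0$ is itself $O(1/L)$. Theorem 3 shows that the hypotheses force no cancellation in (2).

### 3.3 Convolutional Networks with Small Filters

For a small filter, $s_h$ overestimates the norm of the layer. The proof of Theorem 2 turns this slack into the printed conclusion at the printed learning rate.

**Theorem 5.** *Suppose the network has $L-l\ge1$ convolutional layers, with zero or circular padding, whose filters cover at most $p\le d_x$ positions. If $\alpha\le cqr$, then*

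$$|\Delta_k|\le K'\,(p/d_x)^{L-l-1},$$

*where $K'$ depends only on $c,k,R,d_x$. In particular, $(\star)$ holds when $p<d_x$ and $L-l\ge1+\log L/\log(d_x/p)$.*

**Comparison with analyses of MAML.** Nichol et al. (2018) use Taylor expansion to relate MAML to inner products of gradients. The convergence results of Fallah et al. (2020) and Ji et al. (2020) assume Lipschitz gradients. ReLU networks lack this property because their gradients jump when a unit switches off; see, for example, Katende (2025). Theorem 3 uses this familiar effect, arranged so that one gradient step removes a gradient of nearly maximal norm.

**Connection with perturbation bounds.** Estimate (4) in our proof is a variant of Lemma 2 of Neyshabur et al. (2018). We also take from that lemma the idea that relative perturbations of order $1/L$ change a product of layer norms by only a constant factor. Bernstein et al. (2020) use related bounds to choose learning rates. The Jacobian stability results of Allen-Zhu et al. (2019) and Arora et al. (2019), on which Zhou et al. model their argument, concern wide, randomly initialized networks. Neither condition is assumed in $(\star)$.

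## 4 Examples

The following examples show that $(\star)$ fails even when no unit changes its activation. Both use the squared loss, a single data point and $k=2$. In both, $s=R=1$, so $qr=1/L$, and we take $\alpha=c/L$.

### 4.1 A Scalar Network

Scalar chains are a standard test case for the effect of depth (Shamir, 2018). Let all widths and weights equal $1$, let $(x,y)=(1,0)$, and let $L>c$.

When all weights equal $w>0$, each of the $L+1$ partial derivatives of the loss is $w^{2L+1}$. One step takes $w=1$ to $w=1-c/L$. By (2),

$$\Delta_2=\frac{c(L+1)}{L}\Big[1-\Big(1-\frac cL\Big)^{2L+1}\Big]\ge c\,(1-e^{-2c}).$$

The right side is positive and independent of $L$.

### 4.2 A Convolutional Network

Fix any $d_x$, and let $L>cd_x$. Take $x=d_x^{-1/2}(1,\dots,1)$ and $y=0$. Use single-channel circular convolutions whose $d_x$ filter entries all equal $1/d_x$. Follow them with the fully-connected layer $x^\top$ and then any number of scalar layers of weight $1$. Every $s_h$ equals $1$.

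Every block of the gradient has norm at least $1$: it is $(1,\dots,1)$ for a filter, $x^\top$ for the first fully-connected layer, and $1$ for a scalar layer. Hence $\beta_0\ge c$.

One step multiplies block $h$ by a positive number $\gamma_h\in\{1-\alpha d_x,\,1-\alpha\}$. By homogeneity, it multiplies that block's gradient by $\gamma_h^{-1}\prod_j\gamma_j^2\le(1-\alpha)^{2L+1}$. So again $\Delta_2\ge c(1-e^{-2c})$. This disproves Theorem 4 of Zhou et al. and shows that the condition $p<d_x$ cannot be dropped from the last sentence of Theorem 5.

### 4.3 Where the Published Proof Fails

For $s=1$, Lemma 7 of Zhou et al. (2021) says that moving each layer by $O(1/L)$ moves the output by $O(1/L)$. In Section 4.1, the output moves by at least $1-e^{-c}$. Their induction absorbs a new term into the $O(\cdot)$ constant at every layer, and so loses a factor of $L$.

Their Lemma 8 bounds the change in a back-propagated vector using only its product with one activation vector. That inference is also invalid. In the network of Theorem 3 with $s=1$, the back-propagated value at the last hidden layer drops from $1$ to $0$, however small the step is.

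## 5 Conclusion

Under the learning-rate condition of Zhou et al. (2021), the gap between Meta-RKHS-I and the expanded multi-step MAML objective is $O(\alpha Ls^{2L})$, and this order is attained. The published $O(1/L)$ bound is false in general. It holds for small layer norms, for sufficiently many small convolutional filters, or after dividing the learning rate by $L$. These worst-case results do not bear on that paper's experiments or on its second algorithm, Meta-RKHS-II.

## A Proof of Theorem 1

Let $S\subseteq\mathbb R^P$ be the span of the rows of all the matrices $J_x$. For $v\in S$, define $\phi_v(x)=vJ_x^\top$. The map $v\mapsto\phi_v$ is injective on $S$, so $\langle\phi_v,\phi_w\rangle=vw^\top$ makes its image a Hilbert space.

For every vector $a$ in the output space,

$$a\Theta(x,\cdot)=\phi_{aJ_x}\qquad\text{and}\qquad\langle\phi_v,\phi_{aJ_x}\rangle=\phi_v(x)a^\top.$$

Thus $\Theta$ is a reproducing kernel for this space. A kernel determines its RKHS uniquely (Aronszajn, 1950), so the space is $\mathcal H$.

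The vector $g=\nabla_\theta\mathcal L_m(f_\theta)=\mathbb E[C'(f_\theta(x),y)J_x]$ lies in $S$. The derivative of $\mathcal L_m$ at $f_\theta$ in the direction $\phi_v$ is

$$\mathbb E\big[\phi_v(x)\,C'(f_\theta(x),y)^\top\big]=vg^\top=\langle\phi_v,\phi_g\rangle .$$

Differentiation under the expectation is valid because $C'$ is Lipschitz and $\phi_v$ is bounded on the unit ball. So the functional gradient is $\phi_g$, and its norm is $\|g\|$.

It follows that $\widetilde{\mathcal E}(k\alpha,f_\theta)=\mathbb E_{\mathcal T_m}[\mathcal L_m(f_\theta)-k\beta_0]$, which gives (2). ∎

## B Proof of Theorem 2

The hypothesis $\alpha\le cqr$ and the definitions of $q$ and $r$ give

$$\alpha s^L\le cr/L,\qquad r\le s,\qquad rs^L\le1 .$$

Fix a task and its training set. For $u\ge0$, call a parameter $\tilde\theta$ *$u$-close* if its layer matrices satisfy $\|\tilde U^h-U^h\|_2\le ur/L$ for all $h$. In that case every $U^h$ and $\tilde U^h$ has norm at most $s(1+u/L)$, so a product of any $L$ of these norms is at most $e^us^L$.

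**The gradient at a $u$-close parameter.** Replace $U^h$ by $\tilde U^h$ one layer at a time. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, each replacement moves the output by at most $e^us^L\cdot ur/L$. Hence

$$\|f_{\tilde\theta}(x)-f_\theta(x)\|\le(L+1)\,e^us^L\,\frac{ur}{L}\le2ue^u. \tag{4}$$

The mean of $\|C'(f_{\tilde\theta}(x),y)\|$ is therefore at most $R+2ue^u$, both over the training set and over the task's distribution.

The derivative of $f_{\tilde\theta}(x)$ in a direction $V$ of block $h$ is the product

$$x\,\tilde U^1D^1\tilde U^2\cdots D^L\tilde U^{L+1}\qquad\text{with }\tilde U^h\text{ replaced by }U^h(V),$$

where the $D^j$ are diagonal with entries in $[0,1]$. By (1), its norm is at most $\kappa\|V\|e^us^L$. By the chain rule, for both the empirical and the expected loss,

$$\|\text{block }h\text{ of the gradient at }\tilde\theta\|\le G(u)\,s^L,\qquad G(u):=\kappa e^u(R+2ue^u). \tag{5}$$

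**Induction over the steps.** By (1) and (5), a gradient step from a $u$-close parameter moves each layer matrix, in spectral norm, by at most

$$\kappa\alpha G(u)s^L\le c\kappa G(u)\,r/L.$$

So $\theta_i$ is $u_i$-close, where

$$u_0=0,\qquad u_{i+1}=u_i+c\kappa G(u_i).$$

This sequence depends only on $c,R,\kappa$. There are $L+1$ blocks, so (5) and the Cauchy–Schwarz inequality give

$$|\beta_i|\le\alpha(L+1)s^{2L}\,G(0)G(u_i). \tag{6}$$

Insert (6) into (2). Since $L+1\le2L$, and both $G$ and $(u_i)$ are nondecreasing, the theorem follows with $K=4(k-1)G(0)G(u_{k-1})$. ∎

**Remark.** If $c\kappa(k-1)G(1)\le1$, induction gives $u_i\le ic\kappa G(1)\le1$ for all $i\le k-1$. In that case $K\le4e(k-1)\kappa^2R(R+2e)$.

## C Proof of Theorem 3

Put $\eta=\alpha Rs^{L-1}$, and choose $0<\varepsilon<\min(1,\eta,Rs^{-L-1})$. Let $a=\sqrt{1-\varepsilon^2}$, $x=(a,\varepsilon)$ and $v=(0,1)$. Define

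$$W^h=sI_2\quad(h<L),\qquad W^L=sv^\top,\qquad W^{L+1}=s,\qquad y=s^{L+1}\varepsilon-R .$$

The task and its training set both consist of the single point $(x,y)$. Every layer has spectral norm $s$, and all pre-activations are positive. Also $f_\theta(x)-y=R$ and $|y|\le R$.

The gradient blocks at $\theta$ are

$$Rs^Lx^\top v\quad(h<L),\qquad Rs^Lx^\top\quad(h=L),\qquad Rs^L\varepsilon\quad(h=L+1).$$

Hence $\beta_0=\alpha R^2s^{2L}(L+\varepsilon^2)$.

After one step, each layer $h<L$ equals $sA$, and layer $L$ equals the second column of $sA$, where

$$A=I_2-\eta x^\top v=\begin{pmatrix}1&-\eta a\\0&1-\eta\varepsilon\end{pmatrix}.$$

We compute

$$xA=(a,\ \varepsilon-\eta),\qquad (a,0)A=(a,\ -\eta a^2).$$

Both second coordinates are strictly negative. So at $\theta_1$, each hidden layer $h<L$ outputs $s^h(a,0)$, and the single unit of layer $L$ has a strictly negative pre-activation.

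The output at $x$ is therefore zero for all parameters near $\theta_1$, and the gradient at $\theta_1$ vanishes. Thus $\theta_i=\theta_1$ and $\beta_i=0$ for every $i\ge1$. By (2),

$$\Delta_k=(k-1)\beta_0\ge(k-1)R^2\,\alpha Ls^{2L}.\qquad\blacksquare$$

## D Proof of Theorem 5

Put $\rho=p/d_x$. A convolutional layer can be written as $U^h=\sum_{j=1}^pS_j\otimes W^h_j$. Here $S_j$ shifts positions and satisfies $\|S_j\|_2\le1$, and $W_j^h$ is the channel matrix at filter position $j$. By Cauchy–Schwarz,

$$\|U^h\|_2\le\sum_{j=1}^p\|W_j^h\|\le\sqrt p\,\|W^h\|\le\sqrt\rho\,s.$$

Since $\kappa\sqrt\rho\ge1$, at a $u$-close parameter this layer has norm at most $\sqrt\rho\,s(1+\kappa u/L)$. Every other layer has norm at most $s(1+\kappa u/L)$.

Any $L$ of the $L+1$ layers include at least $L-l-1$ convolutional ones, so the product of their norms is at most $\rho^{(L-l-1)/2}e^{\kappa u}s^L$. Use this in place of $e^us^L$ in the derivative bound preceding (5). The right side of (6) is then multiplied by at most $\rho^{L-l-1}e^{\kappa u_i}$.

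Finally, $\alpha Ls^{2L}\le c$ by (3), so the theorem follows with $K'=cKe^{\kappa u_{k-1}}$. ∎
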